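\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\ox}{\bar x}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sri}{sri}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{Lagrange Multiplier Rules for Nearly Convex Problems in Banach Spaces without Continuity or Interior Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thieu and Yen obtained a Lagrange multiplier rule for nearly convex optimization problems in $\R^n$ under a Slater condition and several assumptions at the reference point. We prove a necessary and sufficient multiplier rule that needs none of these pointwise assumptions and holds in every Banach space. The data belong to a new class, which reduces to the nearly convex class in $\R^n$ and contains the domain of every subdifferential of a proper lower semicontinuous convex function. Its members need not have relative interior points, and one of them contains no three collinear points. We also find the exact condition that replaces continuity of the constraints and, in $\R^n$, exact conditions that replace the Slater condition and the near convexity of the geometrical constraint. Finally, we determine when the associated convex problem forces the solution set to be nearly convex.
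\end{abstract}

\section{Introduction}

A set is \emph{nearly convex} if it contains a convex set and is contained in the closure of that set. A function is nearly convex if its epigraph is. The interest of the notion comes from monotone operator theory: by results of Minty~\cite{Minty} and Rockafellar~\cite{R,R70}, the domains of subdifferentials and of maximal monotone operators on $\R^n$ are nearly convex, although they need not be convex. Calculus rules for such sets and functions are given in~\cite{MMW,NTY}. Duality and optimality conditions are studied in~\cite{BKW,HNY,LM}.

Thieu and Yen~\cite{TY} considered the problem
\begin{equation}\label{P}
\min\{f(x)\mid x\in D\},\qquad D=\{x\in\Omega\mid g_i(x)\le0,\ i=1,\dots,m\},
\end{equation}
with nearly convex data on $\R^n$. Their multiplier rule~\cite[Theorem~4.4]{TY} assumes the \emph{generalized Slater condition}
\begin{equation}\label{GS}
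\exists\,x^0\in\ri\Omega\cap\ri(\dom f)\cap\bigcap_{i=1}^m\ri(\dom g_i):\quad g_i(x^0)<0,\ \ i=1,\dots,m.
\end{equation}
It also assumes that the lower semicontinuous hulls $\bar g_i$ are continuous at the reference point $\ox$, that $\bar f(\ox)=f(\ox)$, and that $\bar g_i(\ox)=g_i(\ox)$. Its sufficiency part further requires $\ox\in\ri(\dom f)$.

The closest later work known to us is by Tuyen et al.~\cite{THHH}. They treat nearly convex minimax problems in $\R^n$ by means of singular subdifferentials, assuming upper semicontinuity of the inactive functions. In infinite dimensions, Long et al.\ studied generalized relative interiors of nearly convex sets in~\cite{LMN}, and developed a calculus for nearly convex sets with nonempty interior in~\cite{LMNW}. For convex data, interior points can be avoided through the condition of Attouch and Brezis~\cite{AB}; see also~\cite{Z}.

Outside $\R^n$, the literal definition of near convexity has two defects. It is too wide, since the rule of~\cite{TY} becomes false in $\ell^2$ (Example~\ref{ex:fail}). It is also too narrow, since the domain of a subdifferential on $\ell^2$ can be an infinite set without three collinear points (Example~\ref{ex:picard}). Our idea is to replace the dense convex subset in the definition by a dense linear image of the domain of a suitable monotone operator, which we call a \emph{skeleton}. In $\R^n$ this gives back the nearly convex sets.

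The main result, Theorem~\ref{thm:main}, is a multiplier rule for data having skeletons in an arbitrary Banach space. It needs no interior points and none of the above assumptions at $\ox$, and it contains~\cite[Theorems~4.3 and~4.4]{TY}. Theorems~\ref{thm:cont}--\ref{thm:Ho} give necessary and sufficient substitutes for continuity, for~\eqref{GS}, and for the near convexity of $\Omega$. Theorem~\ref{thm:sol} answers~\cite[Question~2]{TY} for regular problems, as far as conditions on the associated convex problem are concerned.

Our principal tool is the calculus of strongly representable operators due to Voisei and Z\u alinescu~\cite{VZ}. We note that for $X=\R^n$ the rule in Theorem~\ref{thm:main} can also be reached by combining the duality theory of~\cite{BKW} with the sum rule of~\cite{NTY}. That route relies on relative interiors and on segments inside the sets, and neither is available in our setting.

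Skeletons are introduced in Sect.~\ref{s2}. Sect.~\ref{s3} compares~\eqref{P} with its associated convex problem, Sect.~\ref{s4} contains the optimality conditions, and Sect.~\ref{s5} concludes.

All spaces are real Banach spaces. We write $\overline C$ and $\co C$ for the closure and the convex hull of $C$, and $\ri C$ for its interior relative to its closed affine hull. We put $\cone C=\{tx\mid t\ge0,\ x\in C\}$ and $[a,b)=(b,a]=\{(1-t)a+tb\mid 0\le t<1\}$. For convex $C$, let
\[
\sri C=\{x\in C\mid \cone(C-x)\text{ is a closed linear subspace}\}.
\]
In $\R^n$ this is $\ri C$. The indicator function of $C$ is $\delta_C$, and $\bar g$ is defined by $\epi\bar g=\overline{\epi g}$. For any set $C\ni\ox$ and any function $g$ finite at $\ox$,
\begin{align*}
N(\ox;C)&=\{x^*\in X^*\mid\langle x^*,x-\ox\rangle\le0\ \ \forall x\in C\},\\
\partial g(\ox)&=\{x^*\in X^*\mid\langle x^*,x-\ox\rangle\le g(x)-g(\ox)\ \ \forall x\in X\}.
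\end{align*}
Since $g$ and $\bar g$ have the same continuous affine minorants,
\begin{equation}\label{hull}
\partial g(\ox)\ne\emptyset\ \Longrightarrow\ g(\ox)=\bar g(\ox)\ \Longrightarrow\ \partial g(\ox)=\partial\bar g(\ox).
\end{equation}

\section{On Near Convexity in Banach Spaces}\label{s2}

We begin with the known facts that will be used.

\begin{proposition}[{See~\cite{NTY} and~\cite[Sects.~2 and~3]{TY}}]\label{prop:fd}
Let $\Omega\subset\R^n$ be nonempty and nearly convex, and let $g$ be a proper nearly convex function on $\R^n$.
\begin{enumerate}
\item[(a)] $\overline\Omega$ is convex, $\ri\Omega=\ri\overline\Omega\neq\emptyset$, and $[a,b)\subset\ri\Omega$ whenever $a\in\ri\Omega$, $b\in\overline\Omega$.
\item[(b)] $\dom g$ is nearly convex, $\bar g$ is proper and convex, and $g=\bar g$ on $\ri(\dom g)=\ri(\dom\bar g)$. Moreover,
$\ri(\epi g)=\{(x,r)\mid x\in\ri(\dom g),\ r>g(x)\}$.
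\end{enumerate}
\end{proposition}

If $C\subset\R^n$ is convex and $a\in C$, each point of $\ri C$ lies in $[a,b)$ for some $b\in C$. So (a) gives
\begin{equation}\label{riC}
C\subset\overline\Omega,\quad C\cap\ri\Omega\ne\emptyset\quad\Longrightarrow\quad\ri C\subset\ri\Omega.
\end{equation}

An operator $A\colon Z\rightrightarrows Z^*$ is \emph{strongly representable}~\cite{MS,VZ} if there is a proper lower semicontinuous convex function $h$ on $Z\times Z^*$ such that $h(z,z^*)\ge\langle z^*,z\rangle$, with equality exactly on the graph of $A$, and the conjugate satisfies $h^*(z^*,z^{**})\ge\langle z^{**},z^*\rangle$ on $Z^*\times Z^{**}$.

\begin{proposition}[{See~\cite[Remarks~2 and~5, Corollary~7, Theorems~8 and~16]{VZ}}]\label{prop:VZ}
Subdifferentials of proper lower semicontinuous convex functions, and maximal monotone operators on reflexive spaces, are strongly representable. If $A\colon Z\rightrightarrows Z^*$ is strongly representable and $P\colon Z\to Y$ is bounded and linear, then:
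\begin{enumerate}
\item[(a)] $A$ is maximal monotone and $\overline{\dom A}$ is convex;
\item[(b)] $\sri\co P(\dom A)=\ri P(\dom A)$;
\item[(c)] if $0\in\sri\co P(\dom A)$, then the operator $A+P^*\circ\partial\delta_{\{0\}}\circ P$, whose domain is $\dom A\cap\ker P$, is strongly representable.
\end{enumerate}
\end{proposition}

Here (b) and (c) are the case of~\cite[Theorem~16]{VZ} in which the second operator is $\partial\delta_{\{0\}}$.

\begin{definition}\label{def:skel}
A set $M\subset X$ is a \emph{monotone image} if $M=T(\dom A)$, where $A$ is a strongly representable operator on some Banach space $Z$ and $T\colon Z\to X$ is bounded and linear. A \emph{skeleton} of $\Omega\subset X$ is a monotone image $M$ with $M\subset\Omega\subset\overline M$. A set is \emph{skeletally convex} if it has a skeleton, and a function is skeletally convex if its epigraph has one.
\end{definition}

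Following Jameson~\cite{J}, a set $C$ is \emph{cs-closed} if it contains the sum of every convergent series $\sum t_kc_k$ with $c_k\in C$, $t_k\ge0$, and $\sum t_k=1$. Closed convex sets are cs-closed.

\begin{lemma}\label{lem:images}
Monotone images are nonempty and have convex closures. Their finite products and bounded linear images are monotone images. Every nonempty cs-closed set is a monotone image.
\end{lemma}

\begin{proof}
The first assertion follows from Proposition~\ref{prop:VZ}(a). Stability under linear images is clear. If $h_1,h_2$ strongly represent $A_1,A_2$, then $h_1(z_1,z_1^*)+h_2(z_2,z_2^*)$ strongly represents $A_1\times A_2$. This gives stability under products.

Let $C\neq\emptyset$ be cs-closed. Let $Z$ be the Banach space of real families $\mu=(\mu_c)_{c\in C}$ with $\|\mu\|=\sum_c|\mu_c|(1+\|c\|)<\infty$, and put $T\mu=\sum_c\mu_cc$. The set $\Delta=\{\mu\in Z\mid\mu\ge0,\ \sum_c\mu_c=1\}$ is closed and convex, and $C=T(\Delta)=T(\dom\partial\delta_\Delta)$.
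\end{proof}

\begin{proposition}\label{prop:class}
\begin{enumerate}
\item[(a)] Suppose that $\overline\Omega$ is convex, $\emptyset\ne C\subset\Omega$, and $[c,y)\subset C$ for all $c\in C$, $y\in\overline\Omega$. Then $C$ is a cs-closed skeleton of $\Omega$.
\item[(b)] A nonempty set $\Omega\subset\R^n$ is skeletally convex if and only if it is nearly convex. In that case $\ri\Omega$ is a skeleton.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Clearly $C$ is dense in $\overline\Omega$. Consider a convergent convex series of points of $C$, with $t_1>0$ say. Its sum has the form $t_1c_1+(1-t_1)y$ with $y\in\overline\Omega$, so it belongs to $C$. Now apply Lemma~\ref{lem:images}.

(b) If $\Omega$ is nearly convex, (a) applies to $C=\ri\Omega$. Conversely, let $M$ be a skeleton of $\Omega$ and put $C=\ri\co M$. By Proposition~\ref{prop:VZ}(b), $C\subset M\subset\Omega\subset\overline M\subset\overline C$.
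\end{proof}

Taking $C=\operatorname{int}\overline\Omega$ in (a) shows that, in Banach spaces, the int-nearly convex sets of~\cite{LMNW} are skeletally convex. The next two examples are of a different kind.

\begin{example}
Let $U\subset\R^d$ be nonempty and nearly convex, let $1\le p<\infty$, and put
\[
\Omega=\{x\in L^p(0,1;\R^d)\mid x(t)\in U\text{ a.e.}\}.
\]
By Propositions~\ref{prop:fd}(a) and~\ref{prop:class}(a), the functions with values in $\ri U$ form a cs-closed skeleton of $\Omega$. If $U$ is not affine, modifying a function on a set of small measure shows that $\ri\Omega=\emptyset$.
\end{example}

\begin{example}\label{ex:picard}
For $y=(y_k)_{k\ge1}\in\ell^2$, consider the entire function $u_y(t)=\sum_{k\ge1}y_kt^k/k!$, and put
\[
\varphi(y)=\frac12\sum_{k\text{ odd}}y_k^2+\int_0^1e^{u_y(t)}\,dt .
\]
The map $y\mapsto u_y$ is bounded and linear from $\ell^2$ to $C[0,1]$, so $\varphi$ is convex and continuously differentiable. The set $\Omega=\nabla\varphi(\ell^2)=\dom\partial\varphi^*$ is its own skeleton.

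\emph{No three distinct points of $\Omega$ are collinear.} Suppose that $\nabla\varphi(c)=s\nabla\varphi(a)+(1-s)\nabla\varphi(b)$ with $0<s<1$, and put $\rho=se^{u_a}+(1-s)e^{u_b}-e^{u_c}$. The even coordinates give $\int_0^1t^{2j}\,t^2\rho(t)\,dt=0$ for all $j\ge0$. Polynomials in $t^2$ are dense in $C[0,1]$, so $\rho$ vanishes on $[0,1]$, and hence on $\mathbb C$. The entire function $e^{u_a-u_b}$ therefore omits the values $0$ and $-(1-s)/s$. By Picard's theorem it is constant. As $u_a(0)=u_b(0)$, we get $a=b$.

Nevertheless, $\Omega$ is large. Let $L$ be the subspace of sequences whose odd coordinates vanish. For each $x\in\ell^2$, the function $\varphi-\langle x,\cdot\rangle$ is strongly convex on $L^\perp$, and its minimizer $y$ on $L^\perp$ satisfies $\nabla\varphi(y)-x\in L$. Thus $L-\Omega=\ell^2$.
\end{example}

\section{Skeletally Convex Optimization Problems}\label{s3}

\subsection{Sections of monotone images}

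The following result takes the place of the segment arguments used in $\R^n$.

\begin{theorem}\label{thm:slice}
Let $M\subset W$ be a monotone image, and let $B\colon W\to Y$ be bounded and linear with $0\in\sri\co B(M)$.
\begin{enumerate}
\item[(a)] If $\ell\in W^*$, $\alpha\in\R$, and $\ell\ge\alpha$ on $M\cap\ker B$, then there is $y^*\in Y^*$ such that $\ell(w)-\langle y^*,Bw\rangle\ge\alpha$ for all $w\in\overline M$.
\item[(b)] The set $M\cap\ker B$ is a monotone image, and it is dense in $\overline M\cap\ker B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $M=T(\dom A)$. Then $M\cap\ker B=T(\dom A\cap\ker BT)$ is a monotone image by Proposition~\ref{prop:VZ}(c). In particular, it contains a point $w_0$ and its closure is convex.

To prove (a), consider the closed subspace $Y_0=\cone\co B(M)$ and the set
\[
G=\{(Bw,\ell(w)+s)\mid w\in M,\ s\ge0\}\subset Y_0\times\R .
\]
By Lemma~\ref{lem:images}, $G$ is a monotone image, so $\sri\co G=\ri G$. Put $q=(0,\ell(w_0)+1)\in G$. The convex cone $\cone(\co G-q)$ contains $(0,\pm1)$ and projects onto $Y_0$. Hence it equals $Y_0\times\R$, and $q\in\sri\co G=\ri G$. It follows that $\co G$ has nonempty interior in $Y_0\times\R$. This interior lies in $\sri\co G$, and therefore in $G$.

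By assumption, $(0,r)\notin G$ for $r<\alpha$. So $(0,\alpha)$ is not an interior point of $\co G$ in $Y_0\times\R$. The separation theorem gives a nonzero pair $(y^*,\beta)\in Y_0^*\times\R$ with
\[
\beta(\ell(w)+s)-\langle y^*,Bw\rangle\ge\beta\alpha\qquad\forall w\in M,\ s\ge0 .
\]
Letting $s\to\infty$ shows that $\beta\ge0$. If $\beta=0$, then $y^*\le0$ on $B(M)$, hence on $Y_0$, which forces $y^*=0$. So we may take $\beta=1$. Extending $y^*$ to $Y$ and using continuity, we obtain (a).

Finally, suppose that some $w\in\overline M\cap\ker B$ lies outside the closed convex set $\overline{M\cap\ker B}$. Then there are $\ell\in W^*$ and $\alpha>\ell(w)$ with $\ell\ge\alpha$ on $M\cap\ker B$. Since $Bw=0$, this contradicts (a).
\end{proof}

\subsection{Regularity conditions}

Consider~\eqref{P} on a Banach space $X$, with $m\ge0$, and write $g_0=f$. Unless stated otherwise, $\Omega$ has a skeleton $M_\Omega$, each $g_j$ is proper, and $\epi g_j$ has a skeleton $M_j$. The index $j$ runs over $0,\dots,m$, and $i$ runs over $1,\dots,m$. Let $\pi\colon X\times\R\to X$ be the projection. We use the Attouch--Brezis type condition
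\begin{equation}\label{CQ}
0\in\sri\co\{(x_0-x,\dots,x_m-x)\mid x\in M_\Omega,\ x_j\in\pi(M_j)\}
\end{equation}
and the Slater type condition
\begin{equation}\label{SL}
\exists\,x^0\in\overline\Omega\cap\dom\bar f:\quad \bar g_i(x^0)<0,\ \ i=1,\dots,m.
\end{equation}
In two important cases, \eqref{CQ} can be checked without reference to skeletons.

\begin{proposition}\label{prop:CQ}
\begin{enumerate}
\item[(a)] If $X=\R^n$ and $\ri\Omega\cap\bigcap_j\ri(\dom g_j)\ne\emptyset$, then~\eqref{CQ} holds with $M_\Omega=\ri\Omega$ and $M_j=\ri(\epi g_j)$. Thus~\eqref{GS} implies~\eqref{CQ} and~\eqref{SL}.
\item[(b)] If all the skeletons are cs-closed, then~\eqref{CQ} follows from
\begin{equation}\label{CQbar}
0\in\sri\{(x_0-x,\dots,x_m-x)\mid x\in\overline\Omega,\ x_j\in\dom\bar g_j\}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
On $W=X\times(X\times\R)^{m+1}$, with elements $w=(x,(x_j,r_j)_j)$, put
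\begin{equation}\label{MB}
M=M_\Omega\times M_0\times\dots\times M_m,\qquad Bw=(x_0-x,\dots,x_m-x).
\end{equation}
Then~\eqref{CQ} reads $0\in\sri\co B(M)$, and~\eqref{CQbar} reads $0\in\sri B(\overline M)$.

(a) The set $M$ is convex and relatively open, and hence so is $B(M)$. The latter contains $0$ because $\pi(M_j)=\ri(\dom g_j)$.

(b) We use the classical convex series argument (cf.~\cite{J}). Let $Y_0=\cone B(\overline M)$, and let $F_k$ be the closure of $\{Bw\mid w\in M,\ \|w\|\le k\}$. The sets $F_k\subset Y_0$ are convex and increasing, and their union contains $B(\overline M)\ni0$. Hence $Y_0=\bigcup_kk(F_k\cap-F_k)$. By Baire's theorem, some $F_k$ contains $\{y\in Y_0\mid\|y\|<2\varepsilon\}$ with $\varepsilon>0$. Given $y_0\in Y_0$ with $\|y_0\|<\varepsilon$, choose successively $w_l\in M$ with $\|w_l\|\le k$ such that $y_l=2y_{l-1}-Bw_l$ has norm less than $\varepsilon$. Since $M$ is cs-closed, $w=\sum_{l\ge1}2^{-l}w_l\in M$, and $Bw=y_0$. So $B(M)$ is a neighborhood of $0$ in $Y_0$, which gives~\eqref{CQ}.
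\end{proof}

\subsection{The associated convex problem}

Following the idea of~\cite{TY}, we compare~\eqref{P} with the convex problem
\begin{equation}\label{Q}
\min\{\bar f(x)\mid x\in\widehat D\},\qquad\widehat D=\{x\in\overline\Omega\mid\bar g_i(x)\le0,\ i=1,\dots,m\}.
\end{equation}
Let $\mathcal S$ and $\mathcal S_1$ be the solution sets of~\eqref{P} and~\eqref{Q}. Put
\begin{align*}
H&=\{(x,r)\in\Omega\times\R^{m+1}\mid g_j(x)\le r_j\ \ \forall j\},\\
\widehat H&=\{(x,r)\in\overline\Omega\times\R^{m+1}\mid\bar g_j(x)\le r_j\ \ \forall j\}.
\end{align*}
Condition~\eqref{SL} says that $\widehat H$ contains a point $(x^0,r^0)$ with $r^0_1,\dots,r^0_m<0$.

\begin{lemma}\label{lem:H}
The set $\widehat H$ is convex. Under~\eqref{CQ}, it is the closure of $H$.
\end{lemma}

\begin{proof}
Let $M$ and $B$ be as in~\eqref{MB}, and identify $\ker B$ with $X\times\R^{m+1}$. Then $M\cap\ker B\subset H\subset\widehat H=\overline M\cap\ker B$. Apply Lemma~\ref{lem:images} and Theorem~\ref{thm:slice}(b).
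\end{proof}

The next theorem extends~\cite[Theorems~3.1 and~3.2]{TY}.

\begin{theorem}\label{thm:value}
Under~\eqref{CQ} and~\eqref{SL},
\begin{equation}\label{epi}
\overline{\epi(f+\delta_D)}=\epi\bar f\cap(\widehat D\times\R).
\end{equation}
Consequently, \eqref{P} and~\eqref{Q} have the same optimal value,
\begin{equation}\label{S}
\mathcal S=\{x\in\mathcal S_1\cap D\mid f(x)=\bar f(x)\},
\end{equation}
and every local solution of~\eqref{P} at which $f$ is finite is a global solution.
\end{theorem}

\begin{proof}
The right-hand side of~\eqref{epi} is closed and convex, and it contains $\epi(f+\delta_D)$. Let $(x,\alpha)$ belong to it. Then $p=(x,\alpha,0,\dots,0)\in\widehat H$. Take $p^0=(x^0,r^0)$ from~\eqref{SL}. Each point of $[p^0,p)$ lies in $\widehat H$, and its last $m$ coordinates are negative. By Lemma~\ref{lem:H}, it is a limit of points $(x',r')\in H$ with the same property. For those points, $(x',r_0')\in\epi(f+\delta_D)$. Passing to the limit along the segment proves~\eqref{epi}.

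Taking the infimum of the last coordinate in~\eqref{epi} gives equality of the optimal values. Formula~\eqref{S} follows because $\bar f\le f$ and $D\subset\widehat D$. Finally, let $\ox$ be a local solution with $f(\ox)\in\R$. The convex set~\eqref{epi} contains $(\ox,f(\ox))$ and has no point $(x,\alpha)$ with $x$ near $\ox$ and $\alpha<f(\ox)$. By convexity it has no point with $\alpha<f(\ox)$ at all.
\end{proof}

\subsection{Near convexity of the solution set}

Question~2 of~\cite{TY} asks when $\mathcal S$ is nearly convex; see~\cite{LM} for earlier work on this topic. For regular problems there is a dichotomy.

\begin{theorem}\label{thm:sol}
Let $X=\R^n$ and $m=0$, so that $D=\Omega$ is any nonempty nearly convex set. Suppose that $Q=\ri D\cap\ri(\dom f)$ is nonempty.
\begin{enumerate}
\item[(a)] If $\mathcal S_1\cap Q\ne\emptyset$, then $\ri\mathcal S_1\subset\mathcal S\subset\mathcal S_1$, so $\mathcal S$ is nearly convex.
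\item[(b)] If $\mathcal S_1\cap Q=\emptyset$, then every subset of $\mathcal S_1$ is the solution set of a nearly convex problem with the same $\bar f$ and $\overline D$.
\end{enumerate}
Hence all nearly convex problems with these $\bar f$ and $\overline D$ have nearly convex solution sets if and only if $\mathcal S_1$ meets $Q$ or has at most one point.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:CQ}(a), formula~\eqref{S} applies. The set $\mathcal S_1$ is convex, and $\bar f$ is finite on it. In case (a), \eqref{riC} gives $\ri\mathcal S_1\subset Q$, and $f=\bar f$ on $Q$. So the assertion follows from~\eqref{S}.

In case (b), take $\Sigma\subset\mathcal S_1$. Let $D'=\ri D\cup\Sigma$. Let $f'=\bar f$ on $\ri(\dom f)\cup\Sigma$ and $f'=+\infty$ elsewhere. Then $\ri D\subset D'\subset\overline D$ and $\ri(\epi f)\subset\epi f'\subset\epi\bar f$. The new data are therefore nearly convex, with the same closures and the same $Q$. By~\eqref{S}, their solution set is $\mathcal S_1\cap(Q\cup\Sigma)=\Sigma$. The last assertion follows because a two-point set is not nearly convex.
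\end{proof}

\section{Optimality Conditions}\label{s4}

\subsection{The Lagrange multiplier rule}

We use the customary notation (see, e.g.,~\cite{THHH})
\[
\lambda\circ\partial g(\ox)=\begin{cases}\lambda\,\partial g(\ox)&\text{if }\lambda>0,\\ N(\ox;\dom g)&\text{if }\lambda=0.\end{cases}
\]
In both cases, $x^*\in\lambda\circ\partial g(\ox)$ means that
\begin{equation}\label{circ}
\langle x^*,x-\ox\rangle\le\lambda\,(g(x)-g(\ox))\qquad\forall x\in\dom g.
\end{equation}

\begin{theorem}[Lagrange multiplier rule]\label{thm:main}
Let $X$ be a Banach space, let $\Omega\subset X$ be skeletally convex, and let $f=g_0,g_1,\dots,g_m$ be proper skeletally convex functions. Suppose that~\eqref{CQ} holds for some choice of skeletons, and let $\ox\in D\cap\dom f$.
\begin{enumerate}
\item[(a)] If $\ox$ solves~\eqref{P}, there are $\lambda_0,\dots,\lambda_m\ge0$, not all zero, such that $0\in\sum_{j=0}^m\lambda_j\circ\partial g_j(\ox)+N(\ox;\Omega)$ and $\lambda_ig_i(\ox)=0$ for $i=1,\dots,m$.
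\item[(b)] Suppose that~\eqref{SL} also holds. Then $\ox$ solves~\eqref{P} if and only if there are $\lambda_1,\dots,\lambda_m\ge0$ such that
\begin{equation}\label{KKT}
0\in\partial f(\ox)+\sum_{i=1}^m\lambda_i\circ\partial g_i(\ox)+N(\ox;\Omega),\qquad\lambda_ig_i(\ox)=0\ \ \forall i.
\end{equation}
In that case $f(\ox)=\bar f(\ox)$, and $g_i(\ox)=\bar g_i(\ox)$ whenever $\lambda_i>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $O=\{r\in\R^{m+1}\mid r_0<f(\ox),\ r_1<0,\dots,r_m<0\}$. As $\ox$ is optimal, $H$ does not meet the open set $X\times O$. By Lemma~\ref{lem:H}, neither does $\widehat H$. Separate $O$ from the projection of the convex set $\widehat H$ onto $\R^{m+1}$. The separating vector $\lambda\ne0$ is bounded above on $O$, so $\lambda\ge0$, and
\begin{equation}\label{sep}
\sum_j\lambda_jr_j\ge\lambda_0f(\ox)\qquad\forall(x,r)\in\widehat H.
\end{equation}
Apply Theorem~\ref{thm:slice}(a) to $M$ and $B$ from~\eqref{MB}, with $\ell(w)=\sum_j\lambda_jr_j$. We obtain $x_0^*,\dots,x_m^*\in X^*$ such that
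\begin{equation}\label{split}
\sum_j\big(\lambda_jg_j(x_j)-\langle x_j^*,x_j-x\rangle\big)\ge\lambda_0f(\ox)\qquad\forall x\in\Omega,\ x_j\in\dom g_j .
\end{equation}
Setting all the points equal to $\ox$ gives $\sum_i\lambda_ig_i(\ox)\ge0$. Hence $\lambda_ig_i(\ox)=0$ for every $i$, and~\eqref{split} is an equality for this choice. Varying only $x_j$ now gives $x_j^*\in\lambda_j\circ\partial g_j(\ox)$ by~\eqref{circ}. Varying only $x$ gives $-\sum_jx_j^*\in N(\ox;\Omega)$. This proves (a).

(b) Let $\ox$ be a solution. If $\lambda_0=0$, the point $(x^0,r^0)$ supplied by~\eqref{SL} violates~\eqref{sep}. So we can divide by $\lambda_0$ to get~\eqref{KKT}.

Conversely, let~\eqref{KKT} hold. Put $\lambda_0=1$ and choose $x_j^*\in\lambda_j\circ\partial g_j(\ox)$ with $-\sum_jx_j^*\in N(\ox;\Omega)$. For $x\in D\cap\dom f$, \eqref{circ} yields
\[
0\le\sum_j\langle x_j^*,x-\ox\rangle\le f(x)-f(\ox)+\sum_i\lambda_ig_i(x)\le f(x)-f(\ox).
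\]
This implication uses no convexity or regularity. The last assertion follows from~\eqref{hull}.
\end{proof}

\begin{remark}
By Propositions~\ref{prop:class}(b) and~\ref{prop:CQ}(a), Theorem~\ref{thm:main}(b) applies to all nearly convex data on $\R^n$ that satisfy~\eqref{GS}. If $\bar g_i$ is continuous at $\ox$, then $\ox\in\operatorname{int}(\dom g_i)$ and $\partial g_i(\ox)\ne\emptyset$, so $\lambda\circ\partial g_i(\ox)=\lambda\,\partial g_i(\ox)$ for all $\lambda\ge0$. We thus recover~\cite[Theorem~4.4]{TY} and, using the closed data, \cite[Theorem~4.3]{TY}. The case $m=0$ is Fermat's rule.
\end{remark}

\begin{example}
Take $\Omega$ and $L$ from Example~\ref{ex:picard}. Let $f$ be a proper lower semicontinuous convex function with $\dom f=L$, and let the $g_i$ be continuous convex functions on $\ell^2$. Use $\Omega$ and the epigraphs as their own skeletons. Since $L-\Omega=\ell^2$, the set in~\eqref{CQ} is the whole space, and Theorem~\ref{thm:main} applies. Here the feasible set contains no nontrivial segment and $\dom f$ has infinite codimension.
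\end{example}

The next example shows that~\eqref{CQ} cannot be replaced by~\eqref{GS} or by~\eqref{CQbar} in general.

\begin{example}\label{ex:fail}
In $X=\ell^2$, let $e=(1/k)_{k\ge1}$ and $\Omega=X\setminus\{te\mid|t|<1\}$. Let $m=0$, $f(te)=|t|$, and $f=+\infty$ off $\R e$. The set
\[
M=\big\{\big(((-1)^k+z_k)/k\big)_{k\ge1}\ \big|\ z\in\ell^2\big\}
\]
is convex, dense, and disjoint from $\R e$. It is a bounded linear image of $\{1\}\times\ell^2$. So $\Omega$ is both nearly convex and skeletally convex. Condition~\eqref{CQbar} holds, and so does~\eqref{GS} with $x^0=2e$. The point $e$ solves~\eqref{P}. However, $N(e;\Omega)=\{0\}$ and $0\notin\partial f(e)$.
\end{example}

\begin{remark}
Theorem~\ref{thm:main} would be false if arbitrary maximal monotone operators were admitted in Definition~\ref{def:skel}. Bo\c t~\cite[Proposition~4]{Bot} gives such an operator $A$ for which $\Omega=\overline{\dom A}$ is not convex; see also Yang~\cite{Yang}. Take $z\in\co\Omega\setminus\Omega$. By Ekeland's principle, some $\ox\in\Omega$ minimizes the continuous convex function $f(x)=\|x-z\|+\frac12\|x-\ox\|$ on $\Omega$. Since $f(z)<f(\ox)$ and $N(\ox;\Omega)=N(\ox;\co\Omega)$, we have $0\notin\partial f(\ox)+N(\ox;\Omega)$.
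\end{remark}

\subsection{Exact forms of the assumptions}

For $\ox\in D$, let $J=\{i\mid g_i(\ox)=0,\ \partial g_i(\ox)\ne\emptyset\}$ and
\[
\Gamma(\ox)=N(\ox;\Omega)+\sum_{i\in J}\cone\partial g_i(\ox).
\]
This is a convex cone contained in $N(\ox;D)$. The classical form of the rule, in which a constraint with zero multiplier contributes nothing, is
\begin{equation}\label{class}
0\in\partial f(\ox)+\Gamma(\ox).
\end{equation}
We first determine what must replace continuity in order to keep this form.

\begin{theorem}[Exact substitute for continuity]\label{thm:cont}
Let $X$ be a Banach space and $\ox\in D$. If
\begin{equation}\label{dom}
N(\ox;\dom g_i)\subset\Gamma(\ox),\qquad i=1,\dots,m,
\end{equation}
then optimality of $\ox$ is equivalent to~\eqref{class} for every proper skeletally convex $f$ that is finite at $\ox$ and satisfies~\eqref{CQ} and~\eqref{SL}. Conversely, if optimality of $\ox$ implies~\eqref{class} for every $f\in X^*$, then~\eqref{dom} holds.
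\end{theorem}

\begin{proof}
Under~\eqref{dom}, each term $\lambda_i\circ\partial g_i(\ox)$ in~\eqref{KKT} lies in $\Gamma(\ox)$. So optimality implies~\eqref{class} by Theorem~\ref{thm:main}. The reverse implication follows from $\Gamma(\ox)\subset N(\ox;D)$. For the converse, let $x^*\in N(\ox;\dom g_i)$. As $D\subset\dom g_i$, the point $\ox$ minimizes $f=-x^*$ on $D$, and~\eqref{class} gives $x^*\in\Gamma(\ox)$.
\end{proof}

For instance, let $X=\Omega=\R$, $m=1$, and $\ox=0$. Condition~\eqref{dom} holds for the discontinuous function $g_1(x)=\delta_{[0,\infty)}(x)-x$. It fails for $g_1=\delta_{[0,\infty)}-1$, so the normal cones in~\eqref{KKT} cannot be omitted even for inactive constraints.

We next turn to the Slater condition, with $X=\R^n$. A \emph{variant} of the constraint system at $\ox\in D$ consists of a nearly convex set $\Omega'$ and proper nearly convex functions $g_i'$ such that $\overline{\Omega'}=\overline\Omega$, $\overline{g_i'}=\bar g_i$, and the feasible set $D'$ contains $\ox$. The sets $\widehat D$ and
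\[
R=\ri\Omega\cap\bigcap_{i=1}^m\ri(\dom g_i)
\]
are the same for all variants, and so is the validity of~\eqref{GS}. The cone $\Gamma(\ox)$ is also the same, by~\eqref{hull} and because $\bar g_i(\ox)=0$ forces $g_i'(\ox)=0$. The next theorem identifies the weakest constraint qualification that shares this invariance.

\begin{theorem}[Exact substitute for the Slater condition]\label{thm:weak}
Let $X=\R^n$, $\ox\in D$, and $\widehat D\ne\{\ox\}$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\widehat D\cap R\ne\emptyset$ and $N(\ox;\widehat D)=\Gamma(\ox)$.
\item[(b)] For every variant and every proper nearly convex $f$ with $\ox\in\dom f$ and $\ri(\dom f)\cap\ri\widehat D\ne\emptyset$, the point $\ox$ minimizes $f$ on $D'$ if and only if~\eqref{class} holds.
\item[(c)] The equivalence in (b) holds for every variant and every linear $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
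Assume (a). By~\eqref{riC}, $\ri\widehat D\subset R$. Since $R\subset\Omega'$ and $g_i'=\bar g_i$ on $R$, we get $\ri\widehat D\subset D'\subset\widehat D$. Thus $D'$ is nearly convex, $\ri D'=\ri\widehat D$, and $N(\ox;D')=N(\ox;\widehat D)=\Gamma(\ox)$. Theorem~\ref{thm:main} with $m=0$ and the set $D'$ gives (b). Clearly (b) implies (c).

Assume (c), which says that $N(\ox;D')=\Gamma(\ox)$ for every variant. The variant $(\overline\Omega,\bar g_1,\dots,\bar g_m)$ gives $N(\ox;\widehat D)=\Gamma(\ox)$. Suppose that $\widehat D\cap R=\emptyset$. Let $\Omega'=\ri\Omega\cup\{\ox\}$. Let $g_i'=g_i$ on $\ri(\dom g_i)\cup\{\ox\}$ and $g_i'=+\infty$ elsewhere. Since $\ri(\epi g_i)\subset\epi g_i'\subset\epi g_i$, this is a variant, and its feasible set is $\{\ox\}$. Hence $N(\ox;\widehat D)=\Gamma(\ox)=\R^n$, contrary to $\widehat D\ne\{\ox\}$.
\end{proof}

The equality in (a) is the basic constraint qualification of convex programming (see~\cite{HUL}) for~\eqref{Q}. So the only additional requirement caused by near convexity is one feasible point in $R$, and the inequalities need not be strict there.

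Finally, the near convexity of $\Omega$ can be replaced by an exact condition.

\begin{theorem}[Exact substitute for near convexity of $\Omega$]\label{thm:Ho}
Let $\Omega\subset\R^n$ be an arbitrary set and $\ox\in\Omega$. The following are equivalent.
\begin{enumerate}
\item[(a)] $(\ox,y]\cap\Omega\ne\emptyset$ for every $y\in\ri(\co\Omega)\setminus\{\ox\}$.
\item[(b)] Whenever $m\ge0$ and $f,g_1,\dots,g_m$ are proper nearly convex functions such that $\ox\in D\cap\dom f$ and~\eqref{GS} holds with $\co\Omega$ in place of $\Omega$, the point $\ox$ solves~\eqref{P} if and only if~\eqref{KKT} holds for some $\lambda_1,\dots,\lambda_m\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $N(\ox;\Omega)=N(\ox;\co\Omega)$, Theorem~\ref{thm:main} shows that, for data as in (b), multipliers exist exactly when $\ox$ solves the problem with $\co\Omega$ in place of $\Omega$. So (b) says that optimality of $\ox$ survives this replacement.

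Assume (a). Suppose that $z\in\co\Omega$ satisfies $g_i(z)\le0$ for all $i$ and $f(z)<f(\ox)$. Put $R'=\ri(\co\Omega)\cap\bigcap_j\ri(\dom g_j)$. By Proposition~\ref{prop:fd}, $g_j=\bar g_j$ on $R'$, and $y=(1-t)z+tx^0\in R'$ for $0<t\le1$. For small $t$, convexity of the $\bar g_j$ gives $g_i(y)<0$ and $f(y)<f(\ox)$. In particular, $y\ne\ox$. In the same way, every $u\in(\ox,y]$ lies in $R'$ and satisfies $g_i(u)<0$ and $f(u)<f(\ox)$. By (a), one such $u$ belongs to $\Omega$, so $\ox$ does not solve~\eqref{P}. This proves (b).

If (a) fails for some $y$, take $m=0$, let $f((1-t)\ox+ty)=-t$ for $0\le t\le1$, and let $f=+\infty$ elsewhere. The midpoint of $\ox$ and $y$ lies in $\ri(\co\Omega)\cap\ri(\dom f)$. The point $\ox$ minimizes $f$ on $\Omega$ but not on $\co\Omega$, so (b) fails.
\end{proof}

Applying (a) to points of $(\ox,y]$ shows that it is the condition of Ho~\cite{Ho}, namely $\ox+t_k(y-\ox)\in\Omega$ for some $t_k\downarrow0$, imposed on $y\in\ri(\co\Omega)$ instead of $y\in\Omega$. It holds for all nearly convex sets and for all open sets. This links the two notions of near convexity that are contrasted in~\cite[Sect.~2]{TY}.

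\section{Concluding Remarks}\label{s5}

Skeletons carry the multiplier rule for nearly convex problems, and the comparison with the associated convex problem, to arbitrary Banach spaces without continuity or interior points. Theorems~\ref{thm:weak} and~\ref{thm:Ho} are finite-dimensional. In infinite dimensions we have shown that~\eqref{CQ} and~\eqref{SL} are sufficient, and we do not claim that they are necessary. It would be interesting to find the exact condition there, and to describe skeletally convex sets without reference to monotone operators.

\end{document}
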